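# A Sharp Threshold for Greedy Allocation in Multi-Round Recruitment with I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive network recruitment, a budget of $b$ coupons is handed out over several rounds, and the people recruited in one round are the only possible recruiters in the next. Allocating greedily by survival probabilities is optimal for one round. Pan et al. (2026) restrict multi-round planning to this rule and leave open what the restriction costs. We determine when it is harmless.

Suppose that seeds and recruits are drawn i.i.d. from a population whose referral capacities are at most $K$ and differ from one with probability at least $\sigma$. For a discount factor $\gamma\in(0,1]$, let $H=\min\{1/(1-\gamma),\,K/\sigma\}$. We prove that the best greedy policy earns a $1-O\big((K^2H/b)^{1/30}\log b\big)$ fraction of the unrestricted optimum, for every such population and any number of seeds. The threshold $b\approx K^2H$ is sharp in the exponent: if $K^2H\ge b^{1+\delta}$, $K\ge b^\delta$ and $\gamma\ge1/2$, then on some such population every greedy policy loses a factor $b^{\Omega(\delta)}$. For constant $\sigma>0$, the critical capacity is therefore $b^{1/2}$ under a fixed $\gamma\in[1/2,1)$, and $b^{1/3}$ without discounting.

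Finally, we approximate the best greedy policy in polynomial time from population samples. Below the threshold this gives an asymptotically optimal policy, whereas the existing surrogate policy can lose a factor $\Omega(K)$.

## 1. Introduction

Respondent-driven sampling (RDS) and related referral programs reach hidden populations by giving participants coupons to pass to their peers (Heckathorn, 1997; Goel & Salganik, 2009). A successful coupon yields both a recruit and a future recruiter. An unsuccessful one is lost. Pan et al. (2026) formalized the resulting control problem and showed that one round is solved by a simple rule: issue the coupons most likely to be used. They then plan across rounds by choosing only how much to spend in each.

**Real-world motivation.** This separation suits field work, since staff need only a ranking and a spending limit. However, as Pan et al. note in their footnote 2, it restricts the policy class. Greedy allocation maximizes the mean size of the next wave, while the future depends on its whole distribution. Their performance bound is measured against the best greedy policy, so it does not say whether a program that follows the ranking is close to the best it could do. They also report weaker performance on some networks at high discount factors, and ask for better efficiently computable surrogates.

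**Our approach.** We compare the best greedy policy directly with the unrestricted optimum. A law of large numbers does not suffice, because a small wave may die out and a nearly critical process stays random at large sizes. Summing one-round errors does not suffice either, because there may be as many as $b$ rounds.

We therefore work one population scale at a time. Small waves receive all the coupons they could use, and large waves follow the average behavior of an optimal policy. In between, the greedy policy simulates an optimal policy on its own past recruits and copies that policy's spending on unlikely coupons after a short delay. Both processes then experience nearly the same randomness, and the loss is paid once per doubling of the wave.

**Our contributions.** All results concern the i.i.d. arrival model of Pan et al., with $K$ and $H$ as in the abstract.

**1.** We prove that greedy within-round allocation is asymptotically optimal among all policies when $b/(K^2H\log^{30}b)\to\infty$, uniformly over populations, discount factors and seed counts (Theorem 5.1).

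**2.** We show that every greedy policy can lose a polynomial factor once $K^2H$ exceeds $b$ polynomially, provided $K$ is polynomially large and $\gamma\ge1/2$ (Theorem 6.1).

**3.** We give a fully polynomial randomized approximation scheme for the best greedy policy, with $b$ in unary (Theorem 7.2). Under the condition in item 1, it is asymptotically optimal among all policies.

**4.** We show that the surrogate policy of Pan et al. can lose a factor $\Omega(K)$ for $\gamma$ near one, even for a fixed, exactly known population and $b\to\infty$ (Proposition 7.1).

All proofs are in the appendix.

## 2. Related work

**Adaptive coupon allocation.** The model, the greedy rule, and the idea of planning with a table indexed by budget and frontier size are due to Pan et al. (2026). Their Theorem 7.2 states an additive bound against the best greedy policy. Even with exact inputs, that bound is $2\gamma b^2/(1-\gamma)$ times a measure of population heterogeneity. Kong et al. (2026) let recruits' covariates depend on their recruiter, and prove a $1-1/e$ guarantee for one round of a learned objective. Neoh et al. (2026) study one round with strategic participants, where a threshold rule is asymptotically optimal for the full-information benchmark. Weltz et al. (2025) apply reinforcement learning to RDS. To our knowledge, no earlier work compares greedy allocation with the unrestricted multi-round optimum.

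**Controlled branching processes.** Mannor & Xu (2012) maximize growth rates under per-round resource constraints. Bruss & Duerinckx (2015) show that serving the smallest claims first is extremal for the possibility of survival in resource-dependent branching processes. Etessami et al. (2018) approximate reachability probabilities in branching Markov decision processes. Our budget is never replenished, so growth, survival and efficiency must be traded against one another.

**Fluid relaxations and approximate dynamic programming.** Policies derived from expected-value relaxations are asymptotically optimal in many large systems (Weber & Weiss, 1990; Zhang & Frazier, 2022). Our treatment of large frontiers follows this tradition and uses occupation measures (Altman, 1999). Such relaxations ignore extinction, so they do not cover our other two regimes. We also use the classical random-walk encoding of a branching process (Dwass, 1969), and our algorithm is a sampled value iteration (Munos & Szepesvári, 2008).

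## 3. Model and Problem Formulation

**Population model.** Every individual, including each seed, has an arrival distribution $\mathcal D$ drawn independently from a population $\mathcal P$, and a capacity $X\sim\mathcal D$. The planner sees $\mathcal D$ before allocating, and $X$ is realized afterwards. For a random member of the population we write $m=\mathbb E X$, and we let $K\ge 1$ and $\sigma\in[0,1]$ satisfy

$$X\in\{0,\dots,K\},\qquad \Pr(X\ne1)\ge\sigma. \tag{1}$$

A program that issues at most $K$ coupons per person is covered by replacing $X$ with $\min\{X,K\}$. The *effective horizon* is

$$H=\min\Big\{\frac1{1-\gamma},\ \frac K\sigma\Big\},$$

where division by zero gives $\infty$.

**State, actions, and rewards.** A round begins with budget $r$ and a frontier $\mathcal D_{1:n}$. The planner chooses $\mathbf k\in\mathbb N^n$ with $|\mathbf k|=\sum_ik_i\le r$ and recruits $N=\sum_i\min\{k_i,X_i\}$ people. They form the next frontier, and the budget falls to $r-|\mathbf k|$. A recruit in round $t$ is worth $\gamma^{t-1}$.

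**Greedy allocation.** The *slot* $(i,\ell)$ is the $\ell$-th coupon of individual $i$. It succeeds with probability $p_i(\ell)=\Pr_{X\sim\mathcal D_i}(X\ge\ell)$. Order the slots by decreasing probability, breaking ties by smaller $\ell$ and then smaller $i$. The greedy allocation with round budget $s$ takes the first $s$ slots, and $N^g_s$ denotes its number of recruits. Since $\mathbb EN$ is the total probability of the chosen slots, greedy maximizes $\mathbb EN$ for each $s$ (Pan et al., 2026, Theorem 4.2). A *greedy policy* allocates greedily in every round and chooses its round budgets arbitrarily.

**Objective.** The optimal value and the best greedy value, averaged over the frontier, satisfy

$$W(r,n)=\mathop{\mathbb E}_{\mathcal D_{1:n}}\ \max_{|\mathbf k|\le r}\ \mathop{\mathbb E}_{X_{1:n}}\big[N+\gamma W(r-|\mathbf k|,N)\big], \tag{2}$$

$$G(r,n)=\mathop{\mathbb E}_{\mathcal D_{1:n}}\ \max_{0\le s\le r}\ \mathop{\mathbb E}_{X_{1:n}}\big[N_s^g+\gamma G(r-s,N_s^g)\big], \tag{3}$$

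with $W(r,0)=G(r,0)=0$. Spending nothing ends the process, so both recursions are well founded. Because arrivals are i.i.d., neither value increases if a policy may randomize or use the whole history, including past capacities. We fix an optimal policy that never gives anyone more than $K$ coupons.

## 4. Two Structural Properties

Our comparison first grants the greedy policy a few extra individuals and a little extra budget. The next two lemmas let us take both back.

**Lemma 4.1 (Thinning).** *Both $W$ and $G$ are nondecreasing in $r$, and $W$ is nondecreasing in $n$. Both $W(r,n)/n$ and $G(r,n)/n$ are nonincreasing in $n\ge1$.*

We never assume that $G$ is monotone in $n$, since a newcomer may displace more useful slots in the ranking.

**Lemma 4.2 (Budget stability).** *There is an absolute constant $c>0$ such that, for $b\ge2$, $\varepsilon\in(0,1/2]$ and every integer $\Gamma$ with $K\le\Gamma\le c\,\varepsilon^3b/\log^2b$,*

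$$W(b-\Gamma,n)\ge(1-\varepsilon)\,W(b,n)\quad\text{for all }n.$$

## 5. Multi-Round Optimality of Greedy Allocation

**Theorem 5.1 (Near-optimality below the threshold).** *There is an absolute constant $C$ such that, for every population satisfying (1), every $\gamma\in(0,1]$ with $H<\infty$, and all $b\ge2$ and $n\ge1$,*

$$G(b,n)\ \ge\ \Big(1-C\Big(\frac{K^2H}{b}\Big)^{1/30}\log b\Big)\,W(b,n).$$

The population may depend on $b$, may be arbitrarily heterogeneous, and may be subcritical, critical or supercritical. The same ratio holds for any handpicked list of at most $b^{9/10}/K$ seeds with capacities at most $K$; see Appendix B.

**Interpretation of the bound.** One person's allocation changes the next frontier by at most $K$. We therefore expect the shape of a capacity distribution, beyond its truncated means, to matter only while the frontier has about $K$ members or fewer. Serving such a frontier in full costs about $K^2$ coupons per round. After about $K/\sigma$ rounds, fluctuations have either extinguished it or made it large. After about $1/(1-\gamma)$ rounds, its fate has little weight. Thus $K^2H$ is roughly the cost of avoiding every decision on which the ranking is unreliable.

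## 6. Failure Above the Threshold

When the budget cannot cover this cost, no choice of round budgets repairs the ranking.

**Theorem 6.1 (Polynomial loss above the threshold).** *Fix $\delta\in(0,1]$ and let $b$ be sufficiently large in terms of $\delta$. Suppose that $K\ge b^\delta$, $\sigma\in[0,1]$, $\gamma\in[1/2,1]$ and $K^2H\ge b^{1+\delta}$. Then there are a population satisfying (1) and a seed count $n$ for which*

$$W(b,n)=\Omega_\delta(b)\qquad\text{and}\qquad G(b,n)=O\big(b^{1-\delta/9}\big).$$

In the construction, almost everyone has a small chance of producing a large wave, and a moderate wave is enough to start efficient growth. A good policy places moderate bets on many people. Greedy completes the largest bet on one person before it starts on the next.

**Corollary 6.2 (Phase diagram).** *Fix $\sigma\in(0,1]$, $\kappa\in(0,1)$ and $\lambda\in[0,\infty]$. Let $K=\lceil b^\kappa\rceil$, and let $\gamma\ge1/2$ satisfy $1/(1-\gamma)=\Theta(b^\lambda)$, with $\gamma=1$ when $\lambda=\infty$. As $b\to\infty$, the infimum of $G(b,n)/W(b,n)$ over seed counts and over populations satisfying (1) with $m>0$ tends to*

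$$\begin{cases}1&\text{if }\ 2\kappa+\min\{\kappa,\lambda\}<1,\\[2pt] 0&\text{if }\ 2\kappa+\min\{\kappa,\lambda\}>1.\end{cases}$$

This follows from the two theorems because $K^2H=\Theta(b^{2\kappa+\min\{\kappa,\lambda\}})$. A longer horizon lowers the critical capacity from $b^{1/2}$ to $b^{1/3}$, and no further.

## 7. A Tractable Surrogate with a Global Guarantee

It remains to choose the round budgets. Pan et al. choose $s$ to maximize $\mathbb E[N_s^g+\gamma U_{\mathcal P}(r-s,N^g_s)]$. Here $U_{\mathcal P}$ is the best value attainable by splitting each round budget evenly, without observing arrival distributions. This undervalues saved coupons, which will in fact be targeted.

**Proposition 7.1 (The even-allocation surrogate overspends).** *For every $K\ge6$ there is a population with capacities at most $K$ such that, for fixed $\gamma\in(0,1]$, $n=\lceil3b/K\rceil$ and $b\to\infty$, the policy above earns at most $(11/K+o(1))\,b$, while $G(b,n)\ge(\gamma^{\lceil\log_2K\rceil}-o(1))\,b$.*

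**Sampled surrogate.** We estimate (3) itself, keeping the maximum inside the expectation. Set $\widehat G(r,0)=\widehat G(0,n)=0$. For $r=1,\dots,b$ and $n=1,\dots,b$, draw fresh frontiers from $\mathcal P^{\otimes n}$ and let $\widehat G(r,n)$ be the average over them of

$$\max_{0\le s\le r}\ \mathop{\mathbb E}_{X_{1:n}}\big[N^g_s+\gamma\,\widehat G(r-s,N^g_s)\big]. \tag{4}$$

The law of $N_s^g$ is computed by multiplying generating functions, as in Pan et al. The policy $\widehat\pi$ spends a maximizer of (4) on the observed frontier.

**Theorem 7.2 (Approximation scheme for greedy policies).** *For any population, any $\gamma\in(0,1]$ and any $\varepsilon,\zeta\in(0,1)$, the table $\widehat G$ can be built with $\mathrm{poly}(b,1/\varepsilon,\log(1/\zeta))$ samples from $\mathcal P$ and arithmetic operations so that the following holds with probability at least $1-\zeta$. From every initial frontier, $\widehat\pi$ earns at least a $1-\varepsilon$ fraction of the value of the best greedy policy. If (1) holds and the seeds are drawn from $\mathcal P$, it therefore earns at least*

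$$\Big(1-\varepsilon-C\,(K^2H/b)^{1/30}\log b\Big)\,W(b,n).$$

## 8. Conclusion and discussion

Separating recruitment into a greedy ranking and a spending schedule is asymptotically lossless when $b$ exceeds $K^2H$ by a sufficient polylogarithmic factor, and a near-optimal schedule can then be computed from samples. In the range of Theorem 6.1, the separation can lose almost all of the value.

The results have limits. We did not optimize the exponent $1/30$ or the constants, and Theorem 5.1 gives no numerical guarantee at budgets of a few hundred. The lower bound is a worst-case construction, and we report no experiments. Our proofs use i.i.d. arrivals, so they do not cover homophily or depletion of a finite network. The exact convergence rate and the behavior within subpolynomial factors of the threshold remain open.

## Impact Statement

This work is theoretical. Its objective counts recruits and ignores representativeness and equity, both of which a public-health deployment would need to assess separately.

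## A. Probabilistic tools

We use a standard martingale bound in the style of Freedman (1975).

**Lemma A.1.** *Let $\xi_1,\xi_2,\ldots\in[0,M]$ be adapted to a filtration $(\mathcal F_t)$. Let $S_t=\sum_{i\le t}\xi_i$, with compensator $\widehat S_t=\sum_{i\le t}\mathbb E[\xi_i\mid\mathcal F_{i-1}]$. Fix $h>0$, $\theta\in(0,1]$ and $V\ge Mh$. Each of the following holds with probability at least $1-2e^{-h/16}$.*

*(i) $|S_t-\widehat S_t|\le\theta\widehat S_t+Mh/(16\theta)$ for all $t$.*

*(ii) $|S_t-\widehat S_t|\le\sqrt{MVh}$ for all $t$ with $\min\{S_t,\widehat S_t\}\le V$.*

*Proof.* For $|\lambda|\le1$ and $u\in[0,1]$ we have $e^{\lambda u}\le1+(\lambda+\lambda^2)u$. Hence $\exp\big((\lambda(S_t-\widehat S_t)-\lambda^2\widehat S_t)/M\big)$ is a nonnegative supermartingale. The maximal inequality with $\lambda=\pm\theta$ gives (i). For (ii), take $\theta=\sqrt{Mh/(16V)}\le1/4$ in (i). Then $d=|S_t-\widehat S_t|$ satisfies $d\le\theta(\widehat S_t+V)\le\theta(2V+d)$, so $d\le4\theta V=\sqrt{MVh}$. ∎

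We also use *summation by parts*. If $R_t$ is the number of recruits in the first $t$ rounds, the discounted reward is $(1-\gamma)\sum_t\gamma^{t-1}R_t$, or $\lim_tR_t$ when $\gamma=1$. So an inequality $R'_t\ge cR_t-B$ that holds for all $t$ also holds between the discounted rewards.

## B. Multi-round comparison

This section derives Theorem 5.1 from three lemmas, which are proved in Appendix C.2.

Let $h=\lfloor(b/(K^2H))^{1/30}\rfloor$. We may assume $h\ge C_0\log b$ for a large absolute constant $C_0$, since otherwise the theorem is trivial for large $C$. In particular, $h$ and $b$ are large. "With high probability" means with probability at least $1-b^{-10}$. This allows a union bound over $O(b)$ uses of Lemma A.1.

If $m<1/h$, then under any policy the numbers of recruits in successive rounds satisfy $\mathbb EN_{t+1}\le m\,\mathbb EN_t$. Spending everything greedily in the first round then earns at least $(1-m)W(b,n)$. So assume $m\ge1/h$, and define

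$$\Delta=\Big\lfloor\frac b{h^3}\Big\rfloor,\qquad T_*=\min\Big\{\Big\lceil\frac h{1-\gamma}\Big\rceil,\Big\lceil\sqrt{b/K}\Big\rceil\Big\},\qquad L_1=Kh^4T_*,\qquad L_0=\min\{Kh^7,L_1\}.$$

If $H=1/(1-\gamma)$, then $K^2T_*\le2hK^2H\le 2b/h^{29}$. Otherwise $b\ge K^3h^{30}$, and $K^2T_*\le2\sqrt{K^3b}\le2b/h^{15}$. In both cases

$$KL_1\le b/h^{10}. \tag{5}$$

One greedy round with $Kx$ coupons is at least as good as serving $x$ people in full. Thus, for integers $x\le L_1$,

$$G(r,n)\ge mx\qquad\text{whenever } r\ge\Delta\text{ and }n\ge x. \tag{6}$$

For a sufficiently large absolute constant $c_1$, let $\mathsf C(x,q)$ be the statement

$$W(r,n)\le(1+c_1/h)^q\,G(r+9q\Delta,\,n)\qquad\text{for all } r\le b\text{ and } n\ge x.$$

Call the population *near-critical* if $|m-1|\le h^{-2}$.

**Lemma B.1 (Large frontiers).** *$\mathsf C(L_1,1)$ holds.*

**Lemma B.2 (Intermediate frontiers).** *If the population is near-critical and $x$ is an integer with $Kh^7\le x\le L_1$, then $\mathsf C(2x,q)$ implies $\mathsf C(x,q+1)$.*

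**Lemma B.3 (Small frontiers).** *Let $L=L_0$ if the population is near-critical, and $L=L_1$ otherwise. Then $\mathsf C(L,q)$ implies $\mathsf C(1,q+1)$.*

*Proof of Theorem 5.1.* Start from Lemma B.1. In the near-critical case, apply Lemma B.2 at each $x=2^iL_0<L_1$ in decreasing order. Then apply Lemma B.3. This gives $\mathsf C(1,q)$ with $q=O(\log b)$.

Put $\Gamma=9q\Delta=O(b\log b/h^3)$. Lemma 4.2 applies with $\varepsilon=O(\log b/h)$, so

$$G(b,n)\ge(1+c_1/h)^{-q}\,W(b-\Gamma,n)\ge\big(1-O(\log b/h)\big)W(b,n).\qquad∎$$

**Handpicked seeds.** Giving $K$ coupons to each of at most $b^{9/10}/K$ seeds is greedy, costs at most $\Delta$, and recruits $N=\sum_iX_i$ people. No policy earns more than $\mathbb E[N+\gamma W(b,N)]$. Theorem 5.1 and Lemma 4.2 give $G(b-\Delta,N)\ge(1-O(\log b/h))W(b,N)$, which proves the claim made after Theorem 5.1.

## C. Deferred Proofs

### C.1. Proofs for Section 4

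*Proof of Lemma 4.1.* Extra budget can be left unspent, and an unrestricted policy can ignore extra individuals. This proves the monotonicity claims.

For the last claim, let $F\in\{W,G\}$ and induct on $r$. Fix $n'\le n$. Draw $n$ individuals, and let $\mathbf k$ be the maximizing allocation in the recursion for $F$, with $s=|\mathbf k|$ and $N$ recruits. Independently choose a uniform subset of $n'$ of them. In its inherited order, this subset is a frontier with law $\mathcal P^{\otimes n'}$. The restriction of $\mathbf k$ to it costs at most $s$, and is greedy if $\mathbf k$ is.

The number $N'$ of recruits from the subset satisfies $N'\le N$ and $\mathbb E[N'\mid\mathcal D_{1:n},X_{1:n}]=(n'/n)N$. If $N>0$, then $s\ge1$, and induction gives

$$N'+\gamma F(r-s,N')\ \ge\ \frac{N'}N\big(N+\gamma F(r-s,N)\big). \tag{7}$$

Taking expectations yields $F(r,n')\ge(n'/n)F(r,n)$. ∎

*Proof of Lemma 4.2.* Assume $m>0$, since otherwise $W=0$. Call a state $(r,n')$ with $r\ge\Gamma$ *flat* if $W(r-\Gamma,n')\ge(1-\varepsilon)W(r,n')$. States with $n'=0$ are flat.

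**Few states are not flat.** Consider a list of non-flat states with $n'\le b$ whose budgets lie in $(\Gamma,b]$ and are pairwise at least $\Gamma$ apart. Group them by $\lfloor\log_{1+\varepsilon/2}n'\rfloor$, and let $n_0$ be the smallest frontier size in a group. By Lemma 4.1, each state of that group satisfies

$$W(r-\Gamma,n_0)\le W(r-\Gamma,n')<(1-\varepsilon)(1+\varepsilon/2)W(r,n_0)\le(1-\varepsilon/2)W(r,n_0).$$

On the other hand, if $N_1$ is the optimal policy's first-round recruitment, then

$$W(b,n_0)\le b\,\mathbb EN_1\le b^2\,\mathbb E\max_ip_i(1)=b^2\,W(1,n_0).$$

Each group therefore has $O(\log b/\varepsilon)$ states, and the list has $O(\log^2b/\varepsilon^2)$.

**Saving $\Gamma$ coupons.** With budget $b-\Gamma$, imitate the optimal policy for budget $b$ until its state is flat or it proposes an allocation of size $s\ge2\Gamma/\varepsilon$.

At a flat state, switch to the optimal policy for the actual budget. This retains a $1-\varepsilon$ fraction of the remaining value.

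At a large allocation, place the $s$ coupons on a cycle with each person's coupons consecutive. Choose a uniform arc of $\Gamma$ coupons, and withdraw the entire allocation of everyone it meets. This saves at least $\Gamma$ coupons and affects each person with probability at most $(\Gamma+K)/s\le\varepsilon$. By (7), continuing optimally again retains a $1-\varepsilon$ fraction of the remaining value.

One of these two events occurs before imitation becomes unaffordable. Otherwise the optimal policy's budget would fall from $b$ to below $\Gamma$, through non-flat states, in steps smaller than $2\Gamma/\varepsilon$. All states after the first have $n'\le b$, so we could extract a list as above with at least $\varepsilon b/(6\Gamma)\ge\log^2b/(6c\varepsilon^2)$ states. This is impossible for small $c$. ∎

### C.2. Proofs for Appendix B

We number individuals in order of arrival and take their data from one i.i.d. sequence $(\mathcal D_i,X_i)_{i\ge1}$. Each frontier is then an interval of indices. A *rule* is a randomized map from an arrival distribution to a number of coupons.

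#### Proof of Lemma B.1

Fix $r\le b$ and $n\ge L_1$.

**Averaging the optimal policy.** Let $n_t$ be its expected frontier size in round $t$ and $s_t$ its expected spending. Put $\alpha_t=n_1+\dots+n_t$. Then $W(r,n)=\sum_t\gamma^{t-1}n_{t+1}$, $\sum_ts_t\le r$, and $\alpha_\infty\le n+b$.

When $n_t>0$, take the expected counting measure of the pairs $(\mathcal D_i,k_i)$ in round $t$ and divide it by $n_t$. Its first marginal is $\mathcal P$, so it defines a rule $\nu_t$. On a fresh individual, this rule has expected cost $s_t/n_t$ and expected yield $n_{t+1}/n_t$.

For each $i$, draw a uniform point in $(i-1,i]$. If it lies in $(\alpha_{t-1},\alpha_t]$, draw a *nominal* allocation $\kappa_i$ from $\nu_t(\mathcal D_i)$. If it exceeds $\alpha_\infty$, set $\kappa_i=0$. Let $y_i=\sum_{\ell\le\kappa_i}p_i(\ell)$. The pairs $(\kappa_i,y_i)$ are independent, and

$$\mathbb E\sum_i\kappa_i\le r,\qquad\mathbb E\sum_{i\le a}y_i=\Phi(a).$$

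Here $\Phi$ is the nondecreasing piecewise linear function with $n+\Phi(\alpha_t)=\alpha_{t+1}$ for $t\ge0$, constant beyond $\alpha_\infty$. In particular, $n+\Phi(a)\ge a$ for $a\le\alpha_\infty$.

**An assisted greedy process.** Put $\theta=1/(hT_*)$ and $B=2Kh/\theta=2L_1/h^2$. Start with $n+B$ individuals and play $T_*$ rounds. In each round, spend the frontier's nominal total greedily. Each recruit independently brings, with probability $\theta$, one extra individual who joins the next frontier but yields no reward.

By Lemma A.1(ii), with high probability $\sum_i\kappa_i\le r+\sqrt{Kbh}\le r+\Delta$. Let the process quit if it would exceed this budget. By Lemma 4.1, the extra individuals of one round multiply the expected continuation value $G$ by at most $1+\theta$. Backward induction therefore bounds the expected reward by

$$(1+\theta)^{T_*}G(r+\Delta,n+B)\le(1+O(1/h))\,G(r+\Delta,n). \tag{8}$$

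**The process keeps pace.** Let $a_t$ be the total size of the first $t$ frontiers. Let $R_t$ count recruits in the first $t$ rounds, and let $R_t^+$ also count the extra individuals. Then $a_{t+1}=n+B+R_t^+$.

In each round, reveal the distributions and the allocation first, and then the outcomes one person at a time. By single-round optimality, the compensator of $R_t$ is at least $\sum_{i\le a_t}y_i$. The compensator of $R_t^+$ is $1+\theta$ times that of $R_t$. Apply Lemma A.1(i), with $\theta/4$ in place of $\theta$, to $\sum y_i$, $R_t$ and $R_t^+$. Their increments are at most $K$, $K$ and $2K$. Since $(1+\theta)(1-\theta/4)^2\ge1$, with high probability the process never quits and, for all $t\le T_*$,

$$R_t\ge(1-\theta)\Phi(a_t)-B,\qquad a_{t+1}\ge n+\Phi(a_t)+B/2.$$

Induction gives $a_t\ge\alpha_t$. Moreover, $a_{t+1}\ge a_t+B/2$ while $a_t\le\alpha_\infty$.

If $T_*=\lceil\sqrt{b/K}\rceil$, then $T_*B/2\ge b$, so $a_{T_*}\ge\alpha_\infty$. Otherwise, rounds after $T_*$ contribute at most $e^{-h}b\le1$ to $W(r,n)$. The optimal policy recruits $\Phi(\alpha_t)$ people in expectation in its first $t$ rounds. So in either case, summation by parts shows that the reward is at least $(1-\theta)W(r,n)-B-1$ with high probability.

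Finally, (6) gives $G(r+\Delta,n)\ge L_1/h=hB/2$. The additive loss is thus an $O(1/h)$ fraction of $G(r+\Delta,n)$, and (8) completes the proof. ∎

#### Proof of Lemma B.2

It suffices to treat $r\le b$ and $x\le n<2x$. Set

$$\tau=xh^3/b,\qquad\beta=x/h,\qquad B=\lceil4\beta\rceil.$$

We have $K\le xh^{-7}$ by assumption and $K\tau\le h^{-7}$ by (5).

Call a slot *strong* if its probability exceeds $\tau$, and *weak* otherwise. Let $k_i^0$ be the number of strong slots of individual $i$. Put $Y_i=\min\{k^0_i,X_i\}$ and $S(a)=\sum_{i\le a}Y_i$. Then $|\mathbb EY_i-1|\le h^{-2}+K\tau\le2h^{-2}$.

We run two processes on the same sequence of individuals.

**The reference process.** Run the optimal policy from $(r,n)$ until its frontier size leaves $(0,4x)$. Its round $t$ serves the indices in $(a_{t-1},a_t]$, recruits $N_t$ people, and leaves budget $r_t$. Let $A\le2b$ be the last index served.

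A round that starts in state $(\tilde r,\tilde n)$ defines a rule as follows. Given $\mathcal D$, insert it at a uniform position among $\tilde n-1$ fresh samples from $\mathcal P$, compute the optimal allocation, and return the number of weak slots that $\mathcal D$ receives. Let $\nu_i$ be this rule for every index $i$ of the round. Let $\nu_i$ be the zero rule for $i\le0$ and for $i>A$. Crucially, $\nu_i$ is determined by the data of the individuals before $i$.

For $\mathcal D\sim\mathcal P$, let $c_i$ be the expected number of weak slots selected by $\nu_i$, and let $u_i\le K\tau$ be their expected total probability. Write $\Omega(a)=\sum_{i\le a}c_i$ and $\Psi(a)=\sum_{i\le a}u_i$. Over any $4x$ consecutive indices, $\Psi$ increases by at most $4xh^{-7}$.

**The greedy process.** Start with $n+B\le3x$ individuals, and ignore the budget for now. For every $i$, draw $\omega_i$ from the delayed rule $\nu_{i-4x}(\mathcal D_i)$ with fresh randomness. Let $y_i$ be the total probability of the first $\omega_i$ weak slots of $i$. In each round, greedily spend the sum of $k_i^0+\omega_i$ over the frontier.

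We use primes for this process. Stop it after the first round $T'$ with $N'_{T'}\notin(0,4x)$ or $a'_{T'}\ge A$. Each round serves fewer than $4x$ people, so the delayed rules depend only on completed rounds. The stopping condition is also known when it is tested. Hence this is a valid greedy policy. Each of its allocations contains all strong slots, and its weak slots have total probability at least the frontier's sum of the $y_i$.

**Bookkeeping.** Over the first $t$ rounds of the reference process, define:

- $F_t$, the number of weak slots used, and $J_t$, the number of those that succeed;
- $O_t$, the number of strong slots omitted, and $Z_t$, the number of those that would have succeeded.

Define $J'_t$ likewise for the greedy process. Let $\widehat J_t,\widehat Z_t,\widehat J'_t$ be the total probabilities of the corresponding slots. Cumulative recruits and frontier sizes satisfy

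$$\begin{aligned}R_t&=S(a_t)+J_t-Z_t,&\quad N_t&=n+R_t-a_t,\\ R'_t&=S(a'_t)+J'_t,&\quad N'_t&=n+B+R'_t-a'_t.\end{aligned} \tag{9}$$

**The good event.** We claim that with high probability the following hold for all rounds played.

- **(E1)** For every interval $I\subseteq\{1,\dots,3b\}$ of at most $4x$ indices, $|\sum_{I}(Y_i-1)|\le\beta$ and $|\sum_I(X_i-1)|\le\beta$.
- **(E2)** $J_t\le\Psi(a_t)+\beta$ and $J'_t\ge\Psi(a'_t)-\beta$.
- **(E3)** $\sum_{i\le a_t+4x}\omega_i\le F_t+\Delta$.
- **(E4)** If $Z_t\le5x$, then $O_t\le7\Delta$.

For (E1), apply Lemma A.1(ii) from each starting index, with $M=K$ and $V=8x$. The deviations are at most $3xh^{-3}$, and the means are at most $8xh^{-2}$ in absolute value.

For the rest, apply Lemma A.1(ii) as in the table below. "Capacities" reveals a round's distributions and allocation, and then its capacities one at a time. "Rounds" reveals one whole reference round at a time. "Arrivals" reveals $(\mathcal D_i,\omega_i,X_i)$ in index order.

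| Row | Sum | Compensator | Filtration | $M$ | $V$ |
|---|---|---|---|---|---|
| 1 | $J_t$ | $\widehat J_t$ | capacities | $K$ | $\tau b$ |
| 2 | $\widehat J_t$ | $\Psi(a_t)$ | rounds | $4xK\tau$ | $\tau b$ |
| 3 | $F_t$ | $\Omega(a_t)$ | rounds | $4xK$ | $b$ |
| 4 | $\sum_{i\le a}\omega_i$ | $\Omega(a-4x)$ | arrivals | $K$ | $2b$ |
| 5 | $\sum_{i\le a}y_i$ | $\Psi(a-4x)$ | arrivals | $K$ | $2\tau b$ |
| 6 | $J'_t$ | $\widehat J'_t$ | capacities | $K$ | $2\tau b$ |
| 7 | $Z_t$ | $\widehat Z_t$ | capacities | $K$ | $5x$ |

The error $\sqrt{MVh}$ is at most $2bh^{-9/2}$ in rows 3 and 4, and at most $2xh^{-3/2}$ in the others.

Rows 1–3 apply at all times because $F_t\le b$ and $\widehat J_t\le\tau b$. They give $\Omega\le2b$ and $\Psi\le2\tau b$, so rows 4 and 5 also apply at all times. Rows 3 and 4 give (E3). Hence $\sum_i\omega_i\le2b$ and $\widehat J'_t\le2\tau b$, so row 6 applies at all times too.

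Rows 1 and 2 give the first half of (E2). Rows 5 and 6 give the second half, since $\widehat J'_t\ge\sum_{i\le a'_t}y_i$ and $\Psi(a-4x)\ge\Psi(a)-4xh^{-7}$. Finally, if $Z_t\le5x$, row 7 gives $\tau O_t\le\widehat Z_t\le6x$, which implies (E4).

**Stopping the reference process.** Let $T$ be its first round with $a_T\ge\min\{a'_{T'},A\}$. Since all rounds serve fewer than $4x$ people, $|a_T-a'_{T'}|<4x$. The event $\{T\le t\}$ depends only on $(\mathcal D_i,\omega_i,X_i)_{i\le a_t}$, and later individuals are independent of these data. Optional stopping in (2) gives

$$W(r,n)=\mathbb E\,\Pi,\qquad\text{where }\ \Pi=\sum_{t\le T}\gamma^{t-1}N_t+\gamma^TW(r_T,N_T)\le b. \tag{10}$$

We now compare the two processes on the good event.

**Frontiers.** By (9), (E1), (E2) and the bound on the increments of $\Psi$,

$$N'_{T'}-N_T-Z_T\ge B-4\beta\ge0.$$

In the greedy process, individual $i$ recruits between $Y_i$ and $X_i$ people. By (E1), each of its rounds therefore changes the frontier size by at most $\beta$. Hence

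$$N_T+Z_T\le N'_{T'}\le5x. \tag{11}$$

**Budgets.** The reference process spends $r-r_T=\sum_{i\le a_T}k_i^0-O_T+F_T$. By (E3), the greedy process spends at most $\sum_{i\le a_T}k_i^0+4xK+F_T+\Delta$. By (11), (E4) and (5), this is at most $r-r_T+9\Delta$.

**Timing.** If $a_t\le a'_{t'}$, then (9) and (E2) give $R_t\le R'_{t'}+2\beta$. Since $a_{t+1}=n+R_t$ and $a'_{t+1}=n+B+R'_t$, induction shows that $a_t\le a'_t$ while both processes run.

It follows that $T\ge T'$. Otherwise $a_T\le a'_{T'-1}<\min\{a'_{T'},A\}$, contradicting the definition of $T$. Also, every $t<T$ satisfies $a_t\le a'_{\min\{t,T'\}}$. Let $\rho$ be the discounted reward of the greedy process. Summation by parts gives

$$\sum_{t<T}\gamma^{t-1}N_t\le\rho+2\beta. \tag{12}$$

**The last reference round.** If $N_T=0$, then (12) already bounds $\Pi$. Suppose $N_T>0$. We claim that $N'_{T'}\ge4x$. If not, then $N'_{T'}\in(0,4x)$ by (11), so the greedy process stopped because $a'_{T'}\ge A$. Then $T$ is the final reference round, so $N_T\ge4x$, contradicting (11).

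The greedy frontier has thus grown from at most $3x$ to at least $4x$, which forces $T'\ge h$. Each of its first $\lfloor h/2\rfloor$ rounds recruits at least $x/2$ people. Therefore

$$\gamma^{T-1}N_T\le5x\gamma^{T'-1}\le25\rho/h.$$

By (11), monotonicity of $W$, and $\mathsf C(2x,q)$, we also have

$$\gamma^TW(r_T,N_T)\le(1+c_1/h)^q\,\gamma^{T'}G(r_T+9q\Delta,N'_{T'}).$$

**Combining the bounds.** In both cases, on the good event,

$$\Pi\le(1+25/h)(1+c_1/h)^q\Big[\rho+\gamma^{T'}G(r_T+9q\Delta,N'_{T'})\Big]+2\beta.$$

Now give the greedy process the budget $r^+=r+9(q+1)\Delta$. Let it quit if a round is unaffordable, and let it continue with the best greedy policy after round $T'$. On the good event it never quits and retains at least $r_T+9q\Delta$ coupons. So the expectation of the bracket over the good event is at most $G(r^+,n+B)$. By Lemma 4.1, this is at most $(1+5/h)G(r^+,n)$.

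The complement of the good event contributes at most $1$ to (10). By (6), $2\beta+1=O(1/h)\,G(r^+,n)$. Thus $\mathsf C(x,q+1)$ holds for a sufficiently large absolute constant $c_1$. ∎

#### Proof of Lemma B.3

Let $r\le b$ and $1\le n<L$. Give everyone $K$ coupons, which is a greedy allocation. Stop when the frontier size leaves $(0,L)$, or when the next round would take total spending above $\Delta$. Let $T$ be the number of rounds played, $\rho$ their discounted reward, and $N_T$ the final frontier size.

Monotonicity gives $W(r,n')\le\mathbb E[N+\gamma W(r,N)]$ for $N=\sum_{i\le n'}X_i$. Iterating this up to $T$, and using (3), we obtain

$$W(r,n)\le\mathbb E\big[\rho+\gamma^TW(r,N_T)\big],\qquad G(r+9q\Delta+\Delta,n)\ge\mathbb E\big[\rho+\gamma^TG(r+9q\Delta,N_T)\big].$$

Let $\mathcal E$ be the event $0<N_T<L$. Outside $\mathcal E$, the terminal terms are compared by $\mathsf C(L,q)$ or are both zero. It therefore suffices to show that $\mathbb E[\gamma^T\mathbf 1_{\mathcal E}]\le b^{-10}$. The resulting additive error $b^{-9}$ is absorbed by (6) with $x=1$.

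On $\mathcal E$, the number of people served is at least

$$a=\lfloor\Delta/(2K)\rfloor\ \ge\ b/(5Kh^3)\ \ge\ h^7L_1/5.$$

The walk $Q(j)=n+\sum_{i\le j}(X_i-1)$ equals the frontier size at the end of each round, and it falls by at most one per step. Hence, on $\mathcal E$, it stays in $[0,2L)$ for all $j\le a$. There are three cases.

*The population is not near-critical.* On $\mathcal E$ we have $|\sum_{i\le a}X_i-a|<2L$. Apply Lemma A.1(ii) with $M=K$ and $V=2a$. Outside its failure event, $\mathcal E$ would force $a/h^2\le2L+\sqrt{2Kah}$. This is false, since $a\ge h^7L/5$ and $L\ge K$.

*The population is near-critical and $H=1/(1-\gamma)$.* On $\mathcal E$ we have $T\ge a/L\ge b/(5K^2h^{10})\ge hH$. So $\gamma^T\le e^{-h}$.

*The population is near-critical and $H=K/\sigma$.* Since $X$ is an integer, $(m-1)^2\le h^{-2}\,\mathbb E|X-1|\le h^{-2}\,\mathbb E(X-1)^2$. Hence $\operatorname{Var}X\ge\sigma/2$. Also $\mathbb E|X-m|^3\le K\operatorname{Var}X$.

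By the Berry–Esseen theorem, a sum of $\ell$ copies of $X-1$ lies in $(-2L,2L)$ with probability $O((L+K)/\sqrt{\ell\sigma})$. This is at most $1/2$ for some $\ell=O(K^2h^{14}/\sigma)$. Since $b\ge K^3h^{30}/\sigma$, the first $a$ steps contain at least $h$ disjoint blocks of this length. Therefore $\Pr(\mathcal E)\le2^{-h}$. ∎

### C.3. Proof of Theorem 6.1

**Parameters.** Set

$$M=\lfloor b^{\delta/9}\rfloor,\qquad n=\min\big\{\lfloor K/M^3\rfloor,\lfloor\sqrt b/M\rfloor\big\},\qquad k=M^2n,\qquad T=\lfloor b/(nk)\rfloor.$$

Then $n\ge M^3$, $Mk\le K$, $k=o(b)$ and $b/2\le nkT\le b$. We also have

$$T\le1/(1-\gamma),\qquad\sigma T\le n/M. \tag{13}$$

Indeed, if $n=\lfloor\sqrt b/M\rfloor$, then $T=1$. Otherwise $n\ge K/(2M^3)$, so $T\le4M^4b/K^2\le4H/M^5$ and $\sigma T\le4K/M^5\le n/M$.

**The population.** Define a base variable $X^0$. With probability $1/T$ it is zero. Otherwise it equals $0,1,2$ with probabilities $\sigma/2,\,1-\sigma,\,\sigma/2$. Its mean is $1-1/T$, and (13) gives $\mathbb E(X^0-1)^2\le2n/(MT)$.

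Let $p=1/(nT)$ and $\eta=p/M$. There are two kinds of individual.

- With probability $\eta$, an individual is a *hub* and has capacity exactly $k$.
- Otherwise the individual is *ordinary* and has an observed parameter $u$, uniform on $[p,2p]$. The capacity is $Mk$ with probability $u$ (a *jackpot*), and is distributed as $X^0$ otherwise.

This population satisfies (1).

**Upper bound for greedy policies.** Say that a *breakthrough* occurs when a frontier contains a hub, or when an ordinary individual holding at least three coupons hits the jackpot. Until then, everyone recruits at most $\min\{X,2\}$ people, and

$$\mathbb E\min\{X,2\}\le1-1/T+2(2p+\eta)\le1-1/(2T).$$

Let $F_t$ be the frontier size in round $t$, set to zero if a breakthrough occurred in an earlier round. Then $\mathbb EF_t\le n(1-1/(2T))^{t-1}$. Consequently,

$$\sum_t\mathbb EF_t\le2nT,\qquad\sum_t\Pr(F_t>0)=O(T\log n).$$

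Slots $3,\dots,Mk$ of an ordinary individual all have probability $u$, and these parameters are almost surely distinct. So in each round, all but at most one of the ordinary individuals holding three or more coupons hold at least $Mk$. At most $b/(Mk)\le2nT/M$ people ever hold that many.

A union bound now shows that the probability of a breakthrough is at most

$$2nT\eta+2p\big(2nT/M+O(T\log n)\big)=O(1/M).$$

Hence $G(b,n)\le2nT+O(b/M)=O(b/M)$.

**A better policy, first phase.** Give $k$ coupons to each of the first $a=\lfloor nT/4\rfloor$ arrivals, stopping after any round in which someone recruits $k$ people. This costs at most $b/4$.

Generate each capacity from a copy of $X^0$ and an independent flag that marks a hub or a jackpot. Each individual is flagged with probability at least $p$. Up to the first flagged individual, the process agrees with the Galton–Watson forest that has $n$ roots and offspring law $X^0$.

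The first $T$ generations of this forest have expected total size $nT(1-(1-1/T)^T)\ge nT/2$. Each has variance at most $nT\operatorname{Var}X^0\le2n^2/M$, so the total has standard deviation at most $nT\sqrt{2/M}$. By Chebyshev's inequality, the total is at least $a$ with probability at least $1/2$. Independently, one of the first $a$ individuals is flagged with probability at least $1-(1-p)^a\ge1/5$. So, with probability at least $1/10$, someone recruits $k$ people within $T$ rounds.

**Second phase.** Continue from these $k$ recruits. Give $k$ coupons to each hub and two to each ordinary individual, until the next person cannot be afforded. Without a budget, this is a Galton–Watson process $(Z_t)$ with $Z_0=k$. Since $\eta k=M/T$, its offspring mean $\mu$ and variance $v$ satisfy

$$\mu\ge1-\frac1T-\eta+\frac MT\ge1+\frac M{2T},\qquad v\le\frac{2n}{MT}+2p+\eta k^2\le\frac{2Mk}T.$$

Therefore

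$$\frac{\operatorname{Var}Z_t}{(\mathbb EZ_t)^2}\le \frac{v}{k\mu(\mu-1)}\le4.$$

The Paley–Zygmund inequality gives $\Pr(Z_t\ge k\mu^t/2)\ge1/20$. For $t=T\lceil10/\delta\rceil$ we have $\mu^t\ge(M/2)^{10/\delta}\ge2b$. On this event, the budget runs out within $t$ rounds.

In that case the second phase spends at least $3b/4-k$ coupons. Each person it serves is a recruit and wastes at most two coupons. The total number of recruits is thus at least $(3b/4-k)/3\ge b/5$. Finally, (13) and $\gamma\ge1/2$ give $\gamma^T\ge1/4$, so

$$W(b,n)\ \ge\ \frac1{10}\cdot\frac1{20}\cdot4^{-1-\lceil10/\delta\rceil}\cdot\frac b5.\qquad∎$$

### C.4. Proofs for Section 7

*Proof of Proposition 7.1.* Let a $2/K$ fraction of the population have capacity exactly $K$. Let half have capacity $K$ with probability $5/K$, and zero otherwise. Let the rest have capacity zero.

A coupon issued without observing the distribution succeeds with probability at most $4.5/K$. Hence $U_{\mathcal P}(r,\cdot)\le4.5\,r/K$. With probability $1-o(1)$, the initial frontier has at least $b$ slots of probability at least $5/K$. In that case, every $s<b$ satisfies

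$$\mathbb EN^g_b-\mathbb EN^g_s\ge5(b-s)/K>\gamma\,\mathbb E\,U_{\mathcal P}(b-s,N_s^g).$$

The surrogate policy therefore spends everything at once. The expected number of slots with probability one is $2n$, so it earns at most $2n+5b/K+o(b)=(11/K+o(1))b$.

Now consider the greedy policy that funds only slots of probability one. It wastes no coupons. By the law of large numbers, its frontier grows by a factor $2+o(1)$ per round while the budget lasts. With probability $1-o(1)$, it recruits $b$ people within $\lceil\log_2K\rceil$ rounds. ∎

*Proof of Theorem 7.2.* By induction, each table entry and each value of (4) lies in $[0,r]$. Use $O(b^4\varepsilon^{-2}\log(2b/\zeta))$ frontiers per entry. Apply Hoeffding's inequality conditionally on the earlier entries, and take a union bound. With probability at least $1-\zeta$, every entry is within $\varepsilon/(2b)$ of the expectation of (4). Each evaluation of (4) takes $O(b^3)$ operations, which gives the stated complexity.

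Let $V(r,n)$ be the value of $\widehat\pi$, averaged over the frontier. Every round that recruits anyone spends a coupon. Induction on $r$ therefore shows that $\widehat G(r,n)$ is within $r\varepsilon/(2b)\le\varepsilon/2$ of both $G(r,n)$ and $V(r,n)$.

Fix an initial frontier. For $F\in\{G,\widehat G,V\}$, put $Q^F_s=\mathbb E[N_s^g+\gamma F(b-s,N^g_s)]$, which is at least $\mathbb EN^g_s$. All three functions vanish on the empty frontier. So $Q_s^{\widehat G}$ differs from each of $Q^G_s$ and $Q^V_s$ by at most

$$(\varepsilon/2)\Pr(N_s^g\ge1)\le(\varepsilon/2)\,\mathbb EN_s^g.$$

For the round budget $\hat s$ chosen by $\widehat\pi$, it follows that

$$Q^V_{\hat s}\ \ge\ (1-\varepsilon/2)\max_sQ^{\widehat G}_s\ \ge\ (1-\varepsilon)\max_sQ^G_s.$$

This is the first claim. Averaging over the seeds and applying Theorem 5.1 gives the second. ∎
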